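# The rank cost of amortization in hierarchical Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Bayesian inverse problem, the optimal rank-$r$ approximation of the precision update changes with the correlation length of the prior. Reilly and Stadler avoid recomputing it by accepting a larger rank in return for independence of the hyperparameters. We ask how much larger the rank must be. For Matérn-type priors and an arbitrary forward map, we construct one matrix of rank $O(r/\epsilon)$ that meets the log-determinant error bound of the optimal rank-$r$ approximations, up to a factor $1+\epsilon$, for all correlation lengths, prior variances and noise levels at once. No weakest prior is needed, and the rank bound is independent of the discretization. The same matrix approximates the posterior precision and the data term of the hyperparameter marginal. By contrast, the worst-case rank grows polynomially with the range of correlation lengths for weakest-prior preconditioning, and logarithmically for the best reference prior. For anisotropic priors with three correlation lengths, no range-independent rank bound exists.

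## 1. Introduction

Low-rank approximation makes large linear Bayesian inverse problems tractable, because the data usually inform few directions in parameter space. Which directions these are depends on the prior. When the correlation length is uncertain, the informed directions may sweep through the whole frequency spectrum, and it seems that a fixed approximation must store all of them. However, two directions that are never informed at the same time can share one row of a low-rank factor. We show that this sharing can be organized for every forward map.

### 1.1. Problem statement

We consider
$$
y=Am+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\qquad m\sim\mathcal N(0,\delta^{-2}C_\gamma),\qquad C_\gamma=(I+\gamma L)^{-p}.
$$
Here $A\in\mathbb R^{q\times n}$ and the symmetric matrix $L\succeq0$ are arbitrary, $p>0$ is fixed, and $\theta=(\gamma,\delta,\sigma)\in(0,\infty)^3$. A discretized negative Laplacian $L$ gives Matérn-type priors [15]. After whitening the noise and passing to a mass-orthonormal basis, the family in [17, Lemma 4.2] is the case $p=2$.

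Let $H=A^\top A$, $s=(\sigma\delta)^{-2}$ and $G_\gamma=C_\gamma^{1/2}HC_\gamma^{1/2}$. Denote the eigenvalues of $G_\gamma$ by $\lambda_1(\gamma)\ge\lambda_2(\gamma)\ge\cdots$, and put $\tau_r(\gamma)=\sum_{i>r}\lambda_i(\gamma)$. Up to terms that do not involve $A$, the negative logarithm of the hyperparameter marginal $\pi(\theta|y)$ is
$$
\tfrac12\log\det(I+sG_\gamma)+\tfrac12\chi^2,\qquad
\chi^2=\sigma^{-2}\|y\|^2-\sigma^{-4}y^\top AQ_{\rm post}^{-1}A^\top y,
$$
where $Q_{\rm post}=\delta^2C_\gamma^{-1}+\sigma^{-2}H$. We replace $H$ by a matrix $\tilde H\succeq0$, keep $A^\top y$, and mark the resulting quantities with a tilde. As in [17], the two errors are
$$
e_1=\tfrac12\log\frac{\det(I+sG_\gamma)}{\det(I+s\tilde G_\gamma)},\qquad e_2=\tfrac12(\chi^2-\tilde\chi^2).
$$

The prior-preconditioned method (PP) truncates $G_\gamma$ at rank $r$, separately for each $\gamma$. It satisfies $e_1\le\frac12s\tau_r(\gamma)$, and this bound is sharp within a factor of two whenever $s\lambda_{r+1}(\gamma)\le1$. We call a $\theta$-independent matrix $\tilde H$ **$\alpha$-optimal** on a set of values of $\gamma$ if
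$$
|e_1|\le \tfrac{\alpha}{2}\,s\,\tau_r(\gamma)\qquad\text{for all these }\gamma\text{ and all }s>0 .
$$
Our question is what rank this requires.

### 1.2. Related literature

The optimality of PP for a fixed prior is due to Spantini et al. [20]. Hyperparameters that only rescale the prior leave its eigenvectors unchanged, which is exploited in [18]. The closest work is that of Reilly and Stadler [17]. Their weakest-prior method (WP) truncates the update preconditioned by a fixed reference prior, and their error bound involves the spectrum for that reference. It requires a restricted hyperprior, and it is not compared with the best possible fixed approximation.

Likelihood-informed subspaces have certified error bounds for a given prior [1, 8, 21], and have been studied across tempered posteriors [3]. Methods for parameter-dependent matrices reuse a sketch or an index set, but the approximation still varies with the parameter [14, 16]. Stochastic log-determinant estimators [7] are applied to each matrix in turn. Fair and worst-case PCA [10, 19] seek one projection for several covariances. In our setting, projecting the data gives $\tilde H\preceq H$, a restriction whose cost we determine in Section 5. We know of no earlier result in which one approximation competes with the optimal ones over an unbounded range of correlation lengths.

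Our proofs use several classical ideas. These are discretizing sequences from real interpolation [4], the direct rotation between subspaces [9], the gluing of Gram vectors in chordal matrix completion [12], and far-field moments as in multipole methods [11]. Section 4.3 also uses the real matrix Fejér–Riesz theorem [2, 13].

### 1.3. Contributions and limitations

We first show that one $k$-dimensional likelihood-informed subspace is quasi-optimal for every $\gamma>0$ (Theorem 3.1). From it we build a matrix of rank $O_p(r/\epsilon)$ that is $(1+\epsilon)$-optimal on $(0,\infty)$ and also controls $e_2$ (Theorem 4.2 and Corollary 4.3). For $p=1$, rank $r+1$ already gives an absolute constant $\alpha$ (Theorem 4.4).

On an interval with $\rho=\gamma_{\max}/\gamma_{\min}$, and for fixed $\alpha>1$ and $p$, we obtain the following sharp orders (Theorem 5.1).

| Approximation | Worst-case rank for $\alpha$-optimality |
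|---|---|
| WP | $\Theta(r\rho^{p})$ |
| Best $\tilde H$ with $0\preceq\tilde H\preceq H$ | $\Theta(r(1+\log\rho))$ |
| Best $\tilde H\succeq0$ | $\Theta(r)$ |

The second class contains the approximations obtained from every reference prior, even one chosen with knowledge of $A$.

These results concern rank, which governs storage and the number of prior solves per evaluation. We do not claim to reduce the number of offline PDE solves. Our constants are large, the construction uses spectral projectors of $L$, and we report no numerical experiments.

## 2. Preliminaries

### 2.1. Notation and reductions

We write $\|\cdot\|$ for the spectral norm and $K_p$ for constants that depend only on $p$. A subspace is identified with its orthogonal projector $P$, and $P^\perp=I-P$. We work in a basis where $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$. With $\kappa=1/\gamma$ and $W_\kappa=\operatorname{diag}(\min\{1,\kappa/\ell_\nu\}^p)$, we have
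$$
C_\gamma\preceq W_\kappa\preceq2^pC_\gamma,\qquad W_\kappa\preceq W_{\kappa'}\preceq(\kappa'/\kappa)^pW_\kappa\quad(\kappa\le\kappa'). \tag{2.1}
$$

For $T\in\mathbb R^{k\times n}$, let $\Xi_\gamma$ be the projector onto the range of $C_\gamma^{1/2}T^\top$. For any $W\succ0$, the matrix
$$
U=AWT^\top(TWT^\top)^+ \tag{2.2}
$$
minimizes $(A-UT)W^{1/2}$ in both the spectral and the Frobenius norm. For $W=C_\gamma$, the minimal residual is $AC_\gamma^{1/2}\Xi_\gamma^\perp$.

In proving Theorem 3.1 and Proposition 4.1 we may assume $L\succ0$. Otherwise we apply them to $L+\eta I$ and let $\eta\to0$ along a subsequence on which the row space of $T$, or the matrix $\tilde H$, converges. The latter is possible because $\operatorname{tr}\tilde H\le\operatorname{tr}H$, and all asserted inequalities pass to the limit.

### 2.2. A comparison lemma

**Lemma 2.1.** *Let $G,\tilde G\succeq0$ and let $\Xi$ be a projector. Suppose that $\Xi^\perp G\Xi^\perp$, $\Xi^\perp\tilde G\Xi^\perp$ and $\Xi(G-\tilde G)\Xi$ have norm at most $\zeta$. Then the following hold for all $s>0$, and also with $G$ and $\tilde G$ exchanged.*

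*(a) $\lambda_i(\tilde G)\le\lambda_i(G)+2\zeta$ for all $i$.*

*(b) $I+s\tilde G\preceq(1+3\sqrt{s\zeta})^2(I+sG)$.*

*(c) $v^\top(I+s\tilde G)^{-1}v\le(1+s\zeta)^2\,v^\top(I+sG)^{-1}v$ for $v\in\operatorname{ran}\Xi$.*

*Proof.* Put $B=G^{1/2}$, $B_1=B\Xi$ and $B_2=B\Xi^\perp$, and likewise for $\tilde G$. Since $G=B_1B_1^\top+B_2B_2^\top$, Weyl's inequality gives
$$
0\le\lambda_i(G)-\lambda_i(\Xi G\Xi)\le\zeta, \tag{2.3}
$$
and the same for $\tilde G$. This implies (a). Next,
$$
\|\tilde Bx\|\le\|\tilde B_1x\|+\sqrt\zeta\|x\|\le\|B_1x\|+2\sqrt\zeta\|x\|\le\|Bx\|+3\sqrt\zeta\|x\|,
$$
which implies (b). Finally, the compression of $(I+sG)^{-1}$ to $\operatorname{ran}\Xi$ is the inverse of the Schur complement $\Sigma=I+sB_1^\top(I+sB_2B_2^\top)^{-1}B_1$. On that subspace,
$$
\Sigma\preceq I+s\Xi G\Xi\preceq(1+s\zeta)(I+s\Xi\tilde G\Xi)\preceq(1+s\zeta)^2\tilde\Sigma,
$$
which gives (c). ∎

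### 2.3. Discretization of the correlation length

Equally spaced values of $\log\kappa$ would cause errors to accumulate over the range. We therefore adapt the nodes to the error itself.

**Lemma 2.2.** *Let $L\succ0$. Let $f$ be a positive, monotone function of positive definite matrices that is homogeneous of degree one, and set $\phi(\kappa)=f(W_\kappa)$. There are nodes $\min_\nu\ell_\nu=\kappa_0<\dots<\kappa_{J+1}$, with $\kappa_{J+1}>\max_\nu\ell_\nu$, and numbers $\phi_u\ge\phi(\kappa_u)$ with the following properties, where $W_u=W_{\kappa_u}$.*

*(a) For $0\le u\le J$, we have $\phi_{u+1}\ge4\phi_u$ and $\kappa_{u+1}^p/\phi_{u+1}\ge4\kappa_u^p/\phi_u$, with equality in at least one.*

*(b) Given $\kappa>0$, let $j(\kappa)$ be the largest $j\le J$ with $\kappa_j\le\kappa$, or $0$ if there is none. Then $W_\kappa/\phi(\kappa)\preceq4W_u/\phi_u$ for some $u\in\{j(\kappa),j(\kappa)+1\}$.*

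*(c) The numbers $\omega_u=\phi_u\min\{1,\kappa/\kappa_u\}^p$ satisfy $\sum_u\sqrt{\omega_u}\le8\sqrt{\phi(\kappa)}$ for every $\kappa>0$.*

*Proof.* By (2.1), both $\phi$ and $\kappa^p/\phi$ are continuous and nondecreasing. Starting from $\kappa_0$, set $\phi_u=\phi(\kappa_u)$ and let $\kappa_{u+1}$ be the first point where both inequalities in (a) hold. Since $\phi$ is bounded, this stops at some $\kappa_J$. Since $\kappa^p/\phi\to\infty$, we then have $\phi<4\phi_J$ everywhere. Setting $\phi_{J+1}=4\phi_J$ and taking $\kappa_{J+1}$ large completes (a).

For $\kappa<\kappa_0$, the matrix $W_\kappa$ is a multiple of $W_0$, so (b) holds. Let $\kappa\ge\kappa_0$ and $j=j(\kappa)$. If $\phi_{j+1}=4\phi_j$, use $W_\kappa\preceq W_{j+1}$ and $\phi(\kappa)\ge\phi_j$. Otherwise $j<J$, and we use $W_\kappa\preceq(\kappa/\kappa_j)^pW_j$ and $\kappa^p/\phi(\kappa)\le4\kappa_j^p/\phi_j$.

For (c), note that $\phi_u\le4\phi(\kappa_u)$, so $\omega_u\le4\phi(\kappa)$. By (a), the $\omega_u$ decrease by a factor of at least four per step on either side of $\kappa$. ∎

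## 3. A common likelihood-informed subspace

For fixed $\gamma$, the smallest possible values of $\|\Xi_\gamma^\perp G_\gamma\Xi_\gamma^\perp\|$ and $\operatorname{tr}(\Xi_\gamma^\perp G_\gamma)$ over all $T$ with $k$ rows are $\lambda_{k+1}(\gamma)$ and $\tau_k(\gamma)$. Up to a constant, each can be attained for all $\gamma$ at once.

**Theorem 3.1.** *For each $k\le n$ there is $T\in\mathbb R^{k\times n}$ such that*
$$
\|\Xi_\gamma^\perp G_\gamma\Xi_\gamma^\perp\|\le132\cdot2^p\,\lambda_{k+1}(\gamma)\qquad\text{for all }\gamma>0 .
$$
*There is also $T\in\mathbb R^{k\times n}$ such that $\operatorname{tr}(\Xi_\gamma^\perp G_\gamma)\le132\cdot2^p\,\tau_k(\gamma)$ for all $\gamma>0$.*

*Proof.* Let $\|\cdot\|_*$ be the spectral norm for the first claim and the Frobenius norm for the second. We may assume $\operatorname{rank}A>k$. Apply Lemma 2.2 to $f(W)=\min_P\|P^\perp AW^{1/2}\|_*^2$, where $P$ ranges over projectors of rank $k$. Put $D_u=W_u/\phi_u$, and choose $V_u\in\mathbb R^{q\times k}$ with orthonormal columns such that $P_u=V_uV_u^\top$ satisfies $\|P_u^\perp AD_u^{1/2}\|_*\le1$.

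Using the polar decomposition, rotate these bases successively so that each $\Gamma_u=V_u^\top V_{u+1}$ is symmetric positive semidefinite. Then
$$
V_{u+1}-V_u=(P_u^\perp V_{u+1}-P_{u+1}^\perp V_u)(I+\Gamma_u)^{-1},
$$
and hence, for every matrix $X$,
$$
\|(V_{u+1}-V_u)^\top X\|_*\le\|P_u^\perp X\|_*+\|P_{u+1}^\perp X\|_* . \tag{3.1}
$$

Let $d_u(\nu)$ be the $\nu$th diagonal entry of $D_u$, and let $i(\nu)$ maximize it over $u$. By Lemma 2.2(a), we have $d_{u+1}(\nu)\ge4d_u(\nu)$ if $\kappa_{u+1}\le\ell_\nu$, and $d_{u+1}(\nu)\le d_u(\nu)/4$ if $\kappa_u\ge\ell_\nu$. Consequently,
$$
d_j(\nu)\le4^{\,j-u}\min\{d_u(\nu),d_{u+1}(\nu)\}\qquad\text{for } j\le u<i(\nu), \tag{3.2}
$$
and symmetrically for $i(\nu)<u\le j$.

Define the $\nu$th column of $T$ as $V_{i(\nu)}^\top a_\nu$, where $a_\nu$ is the $\nu$th column of $A$. Let $I_{>u}$ be the coordinate projector onto $\{\nu:i(\nu)>u\}$. Telescoping gives
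$$
(T-V_j^\top A)I_{>j}=\sum_{u\ge j}(V_{u+1}-V_u)^\top AI_{>u}.
$$
By (3.1) and (3.2), multiplying this by $D_j^{1/2}$ gives a matrix of norm at most $\sum_{u\ge j}2\cdot2^{j-u}\le4$. The columns with $i(\nu)<j$ obey the same bound, and those with $i(\nu)=j$ vanish. The two terms of $A-V_jT=P_j^\perp A-V_j(T-V_j^\top A)$ have orthogonal ranges, so
$$
\|(A-V_jT)D_j^{1/2}\|_*^2\le1+16+16=33\qquad\text{for every } j.
$$
By Lemma 2.2(b), every $\kappa$ admits an index $u$ with $\|(A-V_uT)W_\kappa^{1/2}\|_*^2\le132\,\phi(\kappa)$. The claims follow from (2.1) and the minimality of (2.2). ∎

Given $Tm$ and $\theta$, the mutual information between $m$ and $y$ is $\frac12\log\det(I+s\Xi_\gamma^\perp G_\gamma\Xi_\gamma^\perp)$. Thus $k$ fixed linear functionals of $m$ retain all but $O(s\tau_k(\gamma))$ of the information in the data, whatever the hyperparameters. This does not yet eliminate PDE solves, since the reduced forward map (2.2) depends on $\gamma$.

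## 4. Amortized approximation of $\pi(\theta|y)$

### 4.1. Folding the frequency bands

We now map all frequency bands of $A$ into one small data space. Neighboring bands are glued along a few moments of the lower and higher frequencies. Throughout, $h=\lceil p/2\rceil$.

**Proposition 4.1.** *For every $T\in\mathbb R^{k\times n}$ there is $\tilde H\succeq0$ of rank at most $4hk$, with $\tilde H_{\nu\nu}\le H_{\nu\nu}$ for all $\nu$, such that for all $\gamma>0$*
$$
\|\Xi_\gamma^\perp\tilde G_\gamma\Xi_\gamma^\perp\|+\|\Xi_\gamma(G_\gamma-\tilde G_\gamma)\Xi_\gamma\|\le K_p\|\Xi_\gamma^\perp G_\gamma\Xi_\gamma^\perp\| .
$$

*Proof.* If the rows of $A$ lie in the row space of $T$, take $\tilde H=H$. Otherwise apply Lemma 2.2 to $f(W)=\min_U\|(A-UT)W^{1/2}\|^2$. By (2.1), it suffices to bound both terms by $K_p\phi(\kappa)$. We abbreviate $C=C_\gamma$ and $\Xi=\Xi_\gamma$.

*Step 1: construction.* Let $B_u^-$ and $B_u^+$ be the coordinate projectors onto $\{\ell_\nu<\kappa_u\}$ and $\{\ell_\nu\ge\kappa_u\}$. The bands $B_i=B_i^+B_{i+1}^-$, $0\le i\le J$, sum to $I$. Let $O_u\subset\mathbb R^q$ be spanned by the columns of
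$$
AB_u^-L^\mu T^\top\quad\text{and}\quad AB_u^+L^{-p-\mu}T^\top,\qquad 0\le\mu<h. \tag{4.1}
$$
Then $\dim O_u\le2hk$. Since $W_u=B_u^-+\kappa_u^pB_u^+L^{-p}$, the space $O_u$ contains the range of (2.2) for $W=W_u$. Therefore
$$
\|O_u^\perp AW_u^{1/2}\|^2\le\phi_u . \tag{4.2}
$$

Choose subspaces $S_i\supset O_i+O_{i+1}$ of common dimension $R=\min\{q,4hk\}$. Choose orthonormal bases $V_i\in\mathbb R^{q\times R}$ of $S_i$ successively so that
$$
V_u^\top v=V_{u-1}^\top v\qquad\text{for } v\in O_u,\ 1\le u\le J .
$$
This is possible because $V_{u-1}^\top$ is an isometry on $O_u\subset S_{u-1}\cap S_u$, and so extends to an isometry from $S_u$ onto $\mathbb R^R$. Define
$$
\tilde A=\sum_{i=0}^JV_i^\top AB_i,\qquad\tilde H=\tilde A^\top\tilde A .
$$
The rank bound and the diagonal inequality are immediate. The differences $\Delta_u=V_{u-1}-V_u$ satisfy
$$
\|\Delta_u\|\le2,\qquad\Delta_u^\top O_u=0,\qquad\Delta_uV_u^\top O_u=0. \tag{4.3}
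$$

*Step 2: the uninformed block.* Telescoping on each band gives, for $0\le j\le J$,
$$
\tilde A-V_j^\top A=\sum_{u=1}^{j}\Delta_u^\top AB_u^--\sum_{u=j+1}^{J}\Delta_u^\top AB_u^+ . \tag{4.4}
$$
Take $j=j(\kappa)$. For $1\le u\le j$ we have $B_u^-W_\kappa=B_u^-W_u$, and for $u>j$ we have $B_u^+W_\kappa=(\kappa/\kappa_u)^pB_u^+W_u$. By (4.2) and (4.3), the $u$th term of (4.4) times $W_\kappa^{1/2}$ thus has norm at most $2\sqrt{\omega_u}$. Also $\|S_j^\perp AW_\kappa^{1/2}\|^2\le4\phi(\kappa)$, by (4.2) and Lemma 2.2(b). Lemma 2.2(c) now yields
$$
\|(A-V_j\tilde A)C^{1/2}\|\le18\sqrt{\phi(\kappa)} .
$$
Hence $\|\tilde AC^{1/2}\Xi^\perp\|\le19\sqrt{\phi(\kappa)}$, which bounds the first term in the proposition.

*Step 3: an error identity.* For $0\le i\le J$ and $1\le u\le J$, define
$$
Z_i=S_i^\perp AB_i,\qquad X_u=O_u^\perp AB_u^+,\qquad Y_u=\Delta_u\tilde AB_u^-+Z_{u-1}.
$$
Then $Y_u=Y_uB_u^-$, and the range of $Y_u$ is orthogonal to $O_u$. We claim that
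$$
H-\tilde H=\sum_iZ_i^\top Z_i+\sum_u\big(X_u^\top Y_u+Y_u^\top X_u\big). \tag{4.5}
$$
The diagonal blocks agree by the definition of $Z_i$. For $i<i'$, we have
$$
\sum_{u=i+1}^{i'}Y_uB_i=(V_i-V_{i'})V_i^\top AB_i+S_i^\perp AB_i=(I-V_{i'}V_i^\top)AB_i .
$$
Multiplying on the left by $B_{i'}A^\top$ shows that the $(i',i)$ blocks agree, which proves (4.5).

Next, (4.4) with $j=u$ and (4.3) give
$$
Y_u=\Delta_uV_u^\top O_u^\perp AB_u^-+\Delta_u\sum_{v=1}^{u}\Delta_v^\top O_v^\perp AB_v^-+S_{u-1}^\perp A(B_u^--B_{u-1}^-).
$$
By (4.2) and Lemma 2.2(a), these three terms have norms at most $2\sqrt{\phi_u}$, $8\sqrt{\phi_u}$ and $\sqrt{\phi_u}$. By (4.1), each of them annihilates $L^\mu T^\top$ for $0\le\mu<h$. Thus
$$
\|Y_u\|\le11\sqrt{\phi_u},\qquad\|X_uW_u^{1/2}\|\le\sqrt{\phi_u},\qquad Y_uL^\mu T^\top=0,\qquad X_uL^{-p-\mu}T^\top=0. \tag{4.6}
$$

*Step 4: the informed block.* Choose $F=T^\top F_0$ so that the columns of $C^{1/2}F$ are an orthonormal basis of $\operatorname{ran}\Xi$. By (4.5),
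$$
\|\Xi(G_\gamma-\tilde G_\gamma)\Xi\|\le\sum_i\|Z_iW_\kappa^{1/2}\|^2+2\sum_u\|X_uCF\|\,\|Y_uCF\|. \tag{4.7}
$$

Consider the first sum. By (4.2), $\|Z_iW_u^{1/2}\|^2\le\phi_u$ for $u\in\{i,i+1\}$. On band $i$, we have both
$$
W_\kappa\preceq\min\{1,\kappa/\kappa_i\}^pW_{i+1}\qquad\text{and}\qquad W_\kappa\preceq(\min\{\kappa,\kappa_{i+1}\}/\kappa_i)^pW_i .
$$
Use the first inequality if $\phi_{i+1}=4\phi_i$, and the second in the other case of Lemma 2.2(a). This gives $\|Z_iW_\kappa^{1/2}\|^2\le4\max\{\omega_i,\omega_{i+1}\}$.

For the second sum, let $g$ be the Taylor polynomial of degree $h-1$ of $(1+x)^{-p}$ at zero, so that $|(1+x)^{-p}-g(x)|\le K_px^h$ for $x\ge0$.

If $\kappa_u\le\kappa$, then (4.6) allows us to write
$$
Y_uCF=Y_u\,\big[B_u^-\big(C-g(L/\kappa)\big)C^{-1/2}\big]\,C^{1/2}F .
$$
The diagonal matrix in brackets has norm at most $K_p(\kappa_u/\kappa)^h$. Also $\|X_uCF\|\le\|X_uW_\kappa^{1/2}\|\le(\kappa/\kappa_u)^{p/2}\sqrt{\phi_u}$. Since $h\ge p/2$, the $u$th product in (4.7) is at most $K_p\phi_u=K_p\omega_u$.

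If $\kappa_u>\kappa$, we expand $C=(\kappa L^{-1})^p(I+\kappa L^{-1})^{-p}$ instead. By (4.6),
$$
X_uCF=X_uW_u^{1/2}\,\big[B_u^+W_u^{-1/2}\big(C-(\kappa L^{-1})^pg(\kappa L^{-1})\big)C^{-1/2}\big]\,C^{1/2}F .
$$
At an eigenvalue $\ell\ge\kappa_u$, the entry in brackets has absolute value at most
$$
K_p(\ell/\kappa_u)^{p/2}(\kappa/\ell)^{p+h}(\ell/\kappa)^{p/2}\le K_p(\kappa/\kappa_u)^{p/2+h}\le K_p(\kappa/\kappa_u)^p .
$$
Since $\|Y_uCF\|\le11\sqrt{\phi_u}$, the product is again at most $K_p\omega_u$.

Lemma 2.2(c) now bounds (4.7) by $K_p\phi(\kappa)$. ∎

### 4.2. Error bounds

**Theorem 4.2.** *Let $k\ge1$ and $y\ne0$. There is a $\theta$-independent matrix $\tilde H\succeq0$ of rank at most $4h(k+1)+1$ such that, for every $\theta\in(0,\infty)^3$ and with $\zeta=K_p\lambda_{k+1}(\gamma)$:*

*(a) $|\tilde\lambda_i(\gamma)-\lambda_i(\gamma)|\le2\zeta$ for all $i$, and $\operatorname{tr}\tilde G_\gamma\le\operatorname{tr}G_\gamma$;*

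*(b) $(1+3\sqrt{s\zeta})^{-2}Q_{\rm post}\preceq\tilde Q_{\rm post}\preceq(1+3\sqrt{s\zeta})^2Q_{\rm post}$;*

*(c) $(1+s\zeta)^{-2}\chi^2\le\tilde\chi^2\le(1+s\zeta)^2\chi^2$.*

*For (a) and (b) alone, $\tilde H$ can be chosen independently of $y$ and of rank at most $4hk$.*

*Proof.* We may assume $k<n$. Take $T$ from the first part of Theorem 3.1. Proposition 4.1 and Lemma 2.1 give the last sentence of the theorem.

To include (c), put $\hat y=y/\|y\|$, $a=A^\top\hat y$ and $A'=(I-\hat y\hat y^\top)A$, so that $H=aa^\top+H'$ with $H'=A'^\top A'$. Append the row $a^\top$ to $T$. Neither this nor the passage from $A$ to $A'$ increases the residual in Theorem 3.1. Apply Proposition 4.1 to $A'$ and the enlarged $T$, obtaining $\tilde H'$, and set $\tilde H=aa^\top+\tilde H'$.

The vector $v=C_\gamma^{1/2}a$ lies in the range of the enlarged projector. Hence Lemma 2.1 applies, with the same $\zeta$, to the pair $G'_\gamma,\tilde G'_\gamma$ and to the pair $G_\gamma=G'_\gamma+vv^\top$, $\tilde G_\gamma=\tilde G'_\gamma+vv^\top$. The second pair gives (a) and (b). The Sherman–Morrison formula gives
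$$
\chi^2=\frac{\sigma^{-2}\|y\|^2}{1+s\,v^\top(I+sG'_\gamma)^{-1}v},
$$
and likewise for $\tilde\chi^2$. So the first pair gives (c). ∎

**Corollary 4.3.** *For $r\ge1$ and $0<\epsilon\le1$ there is $\tilde H\succeq0$ of rank $O_p(r/\epsilon)$ such that, for all $\theta\in(0,\infty)^3$,*
$$
|e_1|\le\frac{1+\epsilon}{2}\,s\tau_r(\gamma),\qquad|e_2|\le\frac12\Big[\Big(1+\frac{\epsilon\,s\tau_r(\gamma)}{4r}\Big)^2-1\Big]\chi^2 .
$$

*Proof.* Take $k=r+\lceil4K_pr/\epsilon\rceil$ in Theorem 4.2. Since $\lambda_{k+1}\le\tau_r/(k+1-r)$, we have $\zeta\le\epsilon\tau_r/(4r)$, which gives the bound on $e_2$. By (a),
$$
\sum_{i\le r}|\tilde\lambda_i-\lambda_i|\le\epsilon\tau_r/2,\qquad\sum_{i>r}\tilde\lambda_i\le(1+\epsilon/2)\tau_r .
$$
The first $r$ terms of the two log-determinants thus differ by at most $\epsilon s\tau_r/2$. Both remainders lie in $[0,(1+\epsilon/2)s\tau_r]$. ∎

Once $\tilde H$ is known, both terms of the marginal are evaluated without applying $A$ or $A^\top$.

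The factor $1+\epsilon$ cannot be replaced by any $\alpha<1$ at a rank $R$ independent of $n$. Indeed, take $L=0$ and $H=I_n$. Letting $s\to0$ forces $\operatorname{tr}\tilde H\le2n$. At $s=n^{-1/2}$ we then have $2e_1\ge n\log(1+s)-R\log(1+2\sqrt n)=(1-o(1))s\tau_r$.

### 4.3. Linear pencils

After a congruence, the case $p=1$ covers every precision $\theta_1Q_1+\theta_2Q_2$ with $Q_1\succ0$ and $Q_2\succeq0$. Here the informed block can be matched exactly.

**Theorem 4.4.** *If $p=1$, there is $\tilde H\succeq0$ of rank at most $r+1$ that is $264$-optimal on $(0,\infty)$.*

*Proof.* Assume $r\le n$ and take $T\in\mathbb R^{r\times n}$ from the second part of Theorem 3.1. We construct $\tilde H$ such that
$$
TC_\gamma(H-\tilde H)C_\gamma T^\top=0\quad\text{for all }\gamma>0,\qquad\tilde H_{\nu\nu}=H_{\nu\nu}\quad\text{for all }\nu. \tag{4.8}
$$
The second condition bounds $\tilde H$. By perturbation and compactness, we may therefore assume that the $\ell_\nu$ are distinct and that $T$ has rank $r$ and no zero column.

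The pair $(-L,T^\top)$ is then controllable. Its Brunovský form [5] provides invertible matrices $M,D$ and a matrix $F$ with
$$
(-L+T^\top F)M=MN,\qquad T^\top D=ME .
$$
Here $N$ is a direct sum of upper shifts of sizes $n_1,\dots,n_r\ge1$, and the $i$th column of $E$ is the last unit vector of block $i$. Let $\Psi(z)$ be the block diagonal $n\times r$ matrix with blocks $(1,z,\dots,z^{n_i-1})^\top$. Then
$$
(zI+L)M\Psi(z)=T^\top\big(D\operatorname{diag}(z^{n_i})+FM\Psi(z)\big).
$$
Hence $M\Psi(z)$ and $(zI+L)^{-1}T^\top$ have the same range for $z>0$.

Every real $r\times r$ matrix polynomial that is positive semidefinite on $\mathbb R$ equals $\Phi^\top\Phi$ for a real $(r+1)\times r$ matrix polynomial $\Phi$; see [2] and [13, Corollary 2.8]. Apply this to $\Psi^\top M^\top HM\Psi$. Comparing diagonal entries shows that column $i$ of $\Phi$ has degree less than $n_i$. Thus $\Phi=\tilde AM\Psi$ for a constant matrix $\tilde A$ with $r+1$ rows. For $\tilde H=\tilde A^\top\tilde A$, we obtain the rational identity
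$$
T(zI+L)^{-1}(H-\tilde H)(zI+L)^{-1}T^\top=0 .
$$
The coefficient of $(z+\ell_\nu)^{-2}$ is $(H-\tilde H)_{\nu\nu}t_\nu t_\nu^\top$, where $t_\nu\neq0$ is the $\nu$th column of $T$. This proves (4.8).

By (4.8), $G_\gamma$ and $\tilde G_\gamma$ have the same trace and the same compression to $\operatorname{ran}\Xi_\gamma$. By the left inequality in (2.3), each of the two log-determinants exceeds that of the compression by an amount in $[0,s\operatorname{tr}(\Xi_\gamma^\perp G_\gamma)]$. Hence $2|e_1|\le264\,s\tau_r(\gamma)$. ∎

## 5. Comparison of ranks

### 5.1. Reference priors

Truncating the update preconditioned by a reference covariance $\hat C$ gives $\tilde H=A^\top\Pi A$, where $\Pi$ projects onto leading eigenvectors of $A\hat CA^\top$. In particular, $0\preceq\tilde H\preceq H$. WP is the choice $\hat C=C_{\gamma_{\min}}$.

**Theorem 5.1.** *Fix $\alpha>1$ and let $\rho=\gamma_{\max}/\gamma_{\min}$. In the worst case over $A$ and $L$, the smallest rank that is $\alpha$-optimal on $[\gamma_{\min},\gamma_{\max}]$ has the following order, with constants depending only on $\alpha$ and $p$:*

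*(a) $r\rho^p$ for WP;*

*(b) $r(1+\log\rho)$ among all $0\preceq\tilde H\preceq H$;*

*(c) $r$ among all $\tilde H\succeq0$.*

*Proof.* If $H$ has rank $r$, then $\tau_r=0$ and $\alpha$-optimality forces $\tilde G_\gamma$ to have the spectrum of $G_\gamma$. So rank $r$ is necessary in all three cases, and (c) follows from Corollary 4.3.

*Upper bounds.* For $\tilde H=A^\top\Pi A$, put $M_\gamma=\Pi^\perp AC_\gamma A^\top\Pi^\perp$. Its eigenvalues are at most $\lambda_i(\gamma)$, so
$$
0\le2e_1\le s\operatorname{tr}M_\gamma\le s\big(r\|M_\gamma\|+\tau_r(\gamma)\big).
$$
For WP at rank $k\ge r$, we have $\|M_\gamma\|\le\lambda_{k+1}(\gamma_{\min})\le\rho^p\tau_r(\gamma)/(k+1-r)$. Thus $k=r+\lceil r\rho^p/(\alpha-1)\rceil$ suffices.

For (b), let $\Pi$ be the span of the leading $k$ eigenvectors of $AC_\gamma A^\top$ at all points $\gamma=2^j\gamma_{\min}\le\gamma_{\max}$, $j\ge0$. Then $\|M_\gamma\|\le2^p\tau_r(\gamma)/(k+1-r)$ on the whole interval, so $k=O(r)$ suffices.

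*Lower bound in (a).* Let $N=\lfloor r\rho^p/(2^{p+2}\alpha)\rfloor$ and
$$
L=0_r\oplus\gamma_{\min}^{-1}I_N,\qquad H=I_r\oplus2^{p+1}I_N .
$$
Since $G_{\gamma_{\min}}=I_r\oplus2I_N$, WP at rank at most $N$ discards the first block. At $\gamma_{\max}$ and $s=1$, this gives $2e_1\ge r\log2$. However, $\alpha\tau_r\le\alpha N2^{p+1}\rho^{-p}\le r/2$.

*Lower bound in (b).* Put $\beta=1+2^{p+3}\alpha$ and $N=1+\lfloor p\log\rho/(2\log\beta)\rfloor$. For $0\le j<N$, let $\gamma_j=\gamma_{\max}\beta^{-2j/p}$, and take
$$
L=\bigoplus_j\gamma_j^{-1}I_r,\qquad H=\bigoplus_j\beta^jI_r .
$$
At $\gamma=\gamma_j$ and $s=2^p\beta^{-j}$, block $j$ of the diagonal matrix $\Lambda=sG_\gamma$ is $I_r$, and block $i$ is at most $2^p\beta^{-|i-j|}I_r$. Hence $\alpha s\tau_r\le r/4$.

Write $\tilde H=H^{1/2}XH^{1/2}$ with $0\preceq X\preceq I$. Concavity of the log-determinant gives
$$
2e_1\ge\operatorname{tr}\big(\Lambda(I+\Lambda)^{-1}(I-X)\big)\ge\tfrac12(r-\operatorname{tr}X_{jj}).
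$$
So $\alpha$-optimality requires $\operatorname{tr}X_{jj}\ge r/2$ for every $j$. Therefore $\operatorname{rank}\tilde H\ge\operatorname{tr}X\ge Nr/2$. ∎

The example in (a) applies equally to the unpreconditioned method of [17].

On a bounded range, we may also apply Corollary 4.3 to $\Pi A$, with $\Pi$ from the upper bound in (b). The two log-determinant errors add. Thus $O(1+\log\rho)$ PP decompositions of rank $O(r)$ contain everything needed to build an $O(1)$-optimal matrix of rank $O(r)$.

### 5.2. Example: anisotropic priors

The preceding results are not a general property of families with few hyperparameters. Consider
$$
C_{\boldsymbol\gamma}=(I+\gamma_1L_1+\gamma_2L_2+\gamma_3L_3)^{-p}
$$
with commuting $L_i\succ0$, the form taken by a Matérn prior with three axis-aligned correlation lengths.

**Theorem 5.2.** *For every $\alpha$ and $R$ there are diagonal matrices $L_1,L_2,L_3,H\succ0$ such that, for $r=2$, no $\tilde H\succeq0$ of rank at most $R$ is $\alpha$-optimal on $(0,\infty)^3$.*

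*Proof.* Given points in the plane, join two of them if their axis-parallel bounding rectangle contains no third point. For $n$ uniformly random points in a square, this graph has independence number $o(n)$ with probability tending to one [6]. We may therefore fix points $(x_\nu,z_\nu)$ whose graph has chromatic number greater than $5^R$. Replacing coordinates by their ranks, we take the $x_\nu$ to be distinct integers, and likewise the $z_\nu$. For $b>1$, set
$$
L_1=\operatorname{diag}(b^{-2x_\nu}),\quad L_2=\operatorname{diag}(b^{z_\nu-x_\nu}),\quad L_3=\operatorname{diag}(b^{-z_\nu-x_\nu}),\quad H=\operatorname{diag}(b^{-px_\nu}).
$$
To a rectangle $[x^-,x^+]\times[z^-,z^+]$ we associate $\boldsymbol\gamma=(b^{x^++x^-},b^{x^+-z^+},b^{x^++z^-})$ and $s=b^{px^+}$. Then $sG_{\boldsymbol\gamma}=\operatorname{diag}(w_\nu^{-p})$, where
$$
w_\nu=b^{x_\nu-x^+}+b^{x^--x_\nu}+b^{z_\nu-z^+}+b^{z^--z_\nu}.
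$$
We use only bounding rectangles of single points and of edges. As $b\to\infty$, we have $w_\nu\to\infty$ outside the rectangle. Inside it, $w_\nu=4$ for a single point and $w_\nu\to2$ for an edge. In particular, $s\tau_2\to0$.

Suppose that an $\alpha$-optimal $\tilde H$ of rank at most $R$ exists for every $b$. Then $e_1\to0$ for all these rectangles. The single points show that the diagonal of $X=H^{-1/2}\tilde HH^{-1/2}$ stays bounded, so $X$ has a positive semidefinite limit point $X^\infty$ of rank at most $R$. They also give $X^\infty_{\nu\nu}=1$. An edge $\{\nu,\nu'\}$ gives
$$
(1+2^{-p})^2-4^{-p}(X^\infty_{\nu\nu'})^2=(1+2^{-p})^2,
$$
so $X^\infty_{\nu\nu'}=0$.

Thus $X^\infty$ is the Gram matrix of unit vectors in $\mathbb R^R$ that are orthogonal along edges. Assign each vector to a nearest point of a $\frac12$-net of the sphere with at most $5^R$ points. Orthogonal unit vectors are at distance $\sqrt2>1$, so this is a proper coloring, a contradiction. ∎

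## 6. Conclusions and discussion

For priors with one correlation length, independence of the hyperparameters costs only a constant factor in rank. The growth with the range of correlation lengths that affects reference-prior methods comes from the constraint $\tilde H\preceq H$. That constraint forces directions informed at different scales to be stored separately, and folding the frequency bands removes it.

Several questions remain open. We do not know whether rank $r+O(1)$ suffices for $p=2$, as it does for $p=1$. Anisotropic priors with two correlation lengths lie between Corollary 4.3 and Theorem 5.2. Finally, a practical method would need smaller constants and a substitute for the spectral projectors, for example rational filters that use only solves with $I+\gamma L$.

## References

1. R. Baptista, Y. Marzouk, and O. Zahm, *Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective*, arXiv:2207.08670.
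2. G. Blekherman, D. Plaumann, R. Sinn, and C. Vinzant, *Low-rank sum-of-squares representations on varieties of minimal degree*, Int. Math. Res. Not. (2019).
3. A. Bouillon and O. R. A. Dunbar, *Likelihood-informed dimension reduction across tempered Bayesian posteriors*, arXiv:2605.21717.
4. Yu. A. Brudnyi and N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces*, Vol. I, North-Holland, 1991.
5. P. Brunovský, *A classification of linear controllable systems*, Kybernetika 6 (1970).
6. X. Chen, J. Pach, M. Szegedy, and G. Tardos, *Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles*, Random Structures Algorithms 34 (2009).
7. A. Cortinovis and D. Toni, *Detecting when one probe vector is enough for preconditioned log-determinant approximation*, arXiv:2601.05778.
8. T. Cui, J. Martin, Y. Marzouk, A. Solonen, and A. Spantini, *Likelihood-informed dimension reduction for nonlinear inverse problems*, Inverse Problems 30 (2014).
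9. C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970).
10. A. Fries, M. Reichstein, D. Blei, and J. Peters, *Worst-case low-rank approximations*, arXiv:2603.11304.
11. L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys. 73 (1987).
12. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl. 58 (1984).
13. C. Hanselka and R. Sinn, *Positive semidefinite univariate matrix polynomials*, arXiv:1707.08261.
14. D. Kressner and H. Y. Lam, *Randomized low-rank approximation of parameter-dependent matrices*, arXiv:2302.12761.
15. F. Lindgren, H. Rue, and J. Lindström, *An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach*, J. R. Stat. Soc. Ser. B 73 (2011).
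16. T. Park and Y. Nakatsukasa, *Low-rank approximation of parameter-dependent matrices via CUR decomposition*, SIAM J. Sci. Comput. 47 (2025).
17. S. Reilly and G. Stadler, *Amortized low-rank approximation for hyperparameter marginalization in PDE-governed Bayesian inverse problems*, arXiv:2607.03355.
18. A. K. Saibaba, J. Bardsley, D. A. Brown, and A. Alexanderian, *Efficient marginalization-based MCMC methods for hierarchical Bayesian inverse problems*, SIAM/ASA J. Uncertain. Quantif. 7 (2019).
19. S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala, *The price of fair PCA: one extra dimension*, NeurIPS 2018.
20. A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk, *Optimal low-rank approximations of Bayesian linear inverse problems*, SIAM J. Sci. Comput. 37 (2015).
21. O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk, *Certified dimension reduction in nonlinear Bayesian inverse problems*, Math. Comp. 91 (2022).
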